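\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\noindent{\bf Proof: }}{\hfill$\Box$\medskip}
\begin{document}
\title{Compatibility in arbitrary dimension within a semiparametric family of bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Amblard and Girard characterized the functions $\phi$ such that $uv+\theta\phi(u)\phi(v)$ is a copula for all $\theta\in[-1,1]$. We extend their theorem to dimension $d$, where each pair of variables is assigned such a copula with its own parameter $\theta_{ij}$. The main result is a necessary and sufficient condition. If $\phi'$ is Lipschitz and the rows of $\Theta=(\theta_{ij})$ have Euclidean norm at most $c_\phi(\log d)^{-36}$, then a $d$-variate copula with these bivariate margins exists if and only if $\Id+\Theta\int_0^1\phi'^2$ is positive semidefinite. The restriction on the rows is optimal up to logarithmic factors. The exact common range of the parameters follows for all large $d$. In the Farlie-Gumbel-Morgenstern (FGM) case, it is at least three times the range allowed by multivariate FGM copulas.
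\end{abstract}

\section{Introduction}

Copulas allow a multivariate law to be specified in two stages, first the margins and then the dependence. A convenient bivariate model is
\begin{equation}\label{def}
C_\theta(u,v)=uv+\theta\phi(u)\phi(v),
\end{equation}
where $\phi$ is a function on $I=[0,1]$. Amblard and Girard (\cite{AG}, Theorem 1) proved that $C_\theta$ is a copula for every $\theta\in[-1,1]$ if and only if
\begin{description}
\item[(a)] $\phi(0)=\phi(1)=0$,
\item[(b)] $\phi$ is $1$-Lipschitz.
\end{description}
The bivariate theory was later extended to two generating functions \cite{RU}, to a functional parameter \cite{AG09} and to a matrix parameter \cite{AGM}. In dimension $d$, the usual extensions are the multivariate Farlie-Gumbel-Morgenstern (FGM) and Sarmanov copulas \cite{LEE,BCM}. The closest recent work is that of Blier-Wong \cite{BW}, who builds them from latent Bernoulli vectors. Their densities are affine in each $\phi'(u_i)$, which is a restriction that the bivariate margins do not impose.

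Without this restriction, one has to decide whether given bivariate copulas are the margins of some $d$-variate copula. This compatibility problem is discussed in \cite{JOE}, chapter 3, and in \cite{DKQ} for $d=3$. Kellerer's criterion \cite{KEL} is general, but it requires a test against all nonnegative sums of bivariate functions. In \cite{GKZ}, compatibility is proved for densities uniformly close to a constant, with a tolerance depending on $d$. Positivity of covariance matrices is a simple necessary condition, but in high dimension it is not sufficient, even when only Spearman's Rho is prescribed \cite{WWW,WZ}. We show that, for smooth $\phi$ and weak pairwise dependence, it is the only obstruction to prescribing the entire margins (\ref{def}). This includes singular matrices, which force the vector to satisfy exact linear relations.

The theorem of \cite{AG} is extended to every dimension in Section \ref{secdef}. Section \ref{secgap} deals with positive definite covariances, for arbitrary bivariate copulas. The characterization is proved in Section \ref{secmain}, and the resulting range of dependence is computed in Section \ref{secrange}.

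\section{Definition and basic properties}\label{secdef}

In all that follows, $\phi\not\equiv0$ and $\Theta=(\theta_{ij})$ is a symmetric $d\times d$ matrix with zero diagonal. We call $\Theta$ {\it compatible} if some $d$-variate copula has $(i,j)$ margin $C_{\theta_{ij}}$ for all $i\ne j$. We say that $\phi$ {\it generates a $d$-variate family} if every $\Theta$ with entries in $[-1,1]$ is compatible. Under {\bf (a)} and {\bf (b)}, set
$$
\omega=\int_0^1\phi'(u)^2du\in(0,1],\qquad R=\Id+\omega\Theta,\qquad
\|\Theta\|_{\rm row}=\max_i\Big(\sum_j\theta_{ij}^2\Big)^{1/2}.
$$
Let $\mu$ be the law of $\phi'(U)$, with $U$ uniform on $I$. It is centered and carried by $[-1,1]$. Then $\Theta$ is compatible if and only if some random vector $X$ has bivariate densities $1+\theta_{ij}xy$ with respect to $\mu\otimes\mu$. In one direction, take $X_i=\phi'(U_i)$. In the other, given $X$, draw the $U_i$ independently from the laws of $U$ given $\phi'(U)=X_i$. The covariance matrix of $X$ is $\omega R$, so that
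\begin{equation}\label{nec}
\Theta\mbox{ compatible}\ \Longrightarrow\ R\succeq0 .
\end{equation}

We need a lemma, which relies on standard symmetrization and decoupling arguments \cite{DG}.

\begin{lem}\label{lemsmall}
Let $\nu_1,\dots,\nu_d$ be probability measures and $f_i$ be $\nu_i$-centered functions with $|f_i|\le1/16$ and $\sum_i\int f_i^2d\nu_i\le1/256$. If all $|\theta_{ij}|\le1$, some probability measure has bivariate densities $1+\theta_{ij}f_i(x)f_j(y)$ with respect to $\nu_i\otimes\nu_j$.
\end{lem}
\begin{pf}
Let $Y_i\sim\nu_i$ be independent and fix $A\subset\{1,\dots,d\}$. Double sums run over $i\in A$, $j\notin A$. Let $H=\sum h_{ij}(Y_i,Y_j)$, where the $h_{ij}$ are bounded and centered in each variable. Symmetrization (factor $2$) and Khintchine's inequality (factor $\sqrt2$), applied in each index, give $\E(\sum h_{ij}^2)^{1/2}\le8\E|H|$. By Markov's inequality, $G=\{\sum_kf_k(Y_k)^2\le1/64\}$ has conditional probability at least $1/2$ given any $(Y_i,Y_j)$. Hence
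$$
\sum\E|h_{ij}f_if_j|\le2\,\E\Big[\one_G\sum|h_{ij}f_if_j|\Big]
\le\frac1{64}\E\Big(\sum h_{ij}^2\Big)^{1/2}\le\frac18\E|H|.
$$
The Hahn-Banach theorem provides $\psi(Y)$ with $|\psi|\le1/8$ and $\E[\psi H]=\sum\theta_{ij}\E[h_{ij}f_if_j]$ for all such $H$. Centering $\psi$ in $Y_A$ and then in $Y_{A^c}$ preserves this identity and leaves $|\psi|\le1/2$. The density $1+2\psi$ then has bivariate densities $1+2\theta_{ij}f_if_j$ if $A$ separates $i$ from $j$, and $1$ otherwise. It remains to average over all subsets $A$.
\end{pf}

The next theorem reduces to Theorem 1 of \cite{AG} when $d=2$. The Lipschitz constant stays equal to $1$ in every dimension, so that the prescribed densities may vanish.

\begin{theo}\label{thall}
Let $d\ge2$.
\begin{description}
\item[(i)] If $\phi$ generates a $d$-variate family, then {\bf (a)} and {\bf (b)} hold and $(d-1)\omega\le1$.
\item[(ii)] If {\bf (a)} and {\bf (b)} hold and $(d-2)\omega\le10^{-6}$, then $\phi$ generates a $d$-variate family.
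\end{description}
\end{theo}
\begin{pf}
{\bf (i)} follows from \cite{AG} and from (\ref{nec}) with all $\theta_{ij}=-1$.

{\bf (ii)} By \cite{AG} we may assume $d\ge3$, so that $d\omega\le3\cdot10^{-6}$. Call $x$ large if $|x|>s=1/200$, and small otherwise. Let $\mu_1$ be the restriction of $\mu$ to large values and $p$ its mass. Then $dp\le d\omega/s^2\le1/4$. Write $\mu=(1-p)\mu_0+\mu_1$ and $\tilde x=x-\int y\,d\mu_0(y)$. Define
$$
w_i(x)=\sum_{j\ne i}\int(1+\theta_{ij}xy)\,d\mu_1(y)\in[0,1/2],\qquad
k_{ij}(x)=\frac{(1-p)\theta_{ij}x}{1-w_i(x)}\in[-2,2],
$$
and the nonnegative measure
\begin{align*}
Q={}&\sum_{i<j}(1+\theta_{ij}x_ix_j)\,\mu_1(dx_i)\mu_1(dx_j)\prod_{l\ne i,j}\mu_0(dx_l)\\
&+\sum_i(1-w_i(x_i))\,\mu_1(dx_i)\prod_{j\ne i}(1+k_{ij}(x_i)\tilde x_j)\,\mu_0(dx_j).
\end{align*}
Its $(i,j)$ margin is the required one where both coordinates are large. Where $x$ is large and $y$ small, its density with respect to $\mu_1\otimes\mu_0$ is, since $\mu$ is centered,
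$$
1-\int(1+\theta_{ij}xz)\,d\mu_1(z)+(1-p)\theta_{ij}x\tilde y=(1-p)(1+\theta_{ij}xy),
$$
again as required. In particular, $Q$ has mass $1-M\le dp$. The missing part of the $(i,j)$ margin has the form
$$
(M+A_i\tilde x+A_j\tilde y+T_{ij}\tilde x\tilde y)\,\mu_0\otimes\mu_0,
\qquad |A_i|\le s+2dp\le1,\quad|T_{ij}|\le1+4dp\le2.
$$
Here $A_i$ does not depend on $j$, because $(M+A_i\tilde x)\mu_0$ is $\mu$ minus the $i$th margin of $Q$. Put $\nu_i=(1+A_i\tilde x/M)\mu_0$ and $f_i=3\tilde x\,d\mu_0/d\nu_i$. The missing part equals $M(1+\theta'_{ij}f_if_j)\,\nu_i\otimes\nu_j$, where $\theta'_{ij}=(T_{ij}/M-A_iA_j/M^2)/9\in[-1,1]$. Moreover $|f_i|\le12s\le1/16$ and $\sum_i\int f_i^2d\nu_i\le36d\omega\le1/256$. We conclude by adding to $Q$ the measure of Lemma \ref{lemsmall}, multiplied by $M$.
\end{pf}

From now on, $\phi$ satisfies {\bf (a)} and {\bf (b)}. Our aim is a converse of (\ref{nec}).

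\section{The positive definite case}\label{secgap}

Let $\nu_1,\dots,\nu_n$ be probability measures on $\R$, and $L^2_0(\nu_j)$ the spaces of centered square integrable functions. An {\it array} is a family of bounded kernels $\beta_{jk}(x,y)=\beta_{kj}(y,x)$, $j\ne k$, centered in each variable. Let ${\cal H}_k$ be the space of sums $f=\sum_{j\le k}f_j(y_j)$ with $f_j\in L^2_0(\nu_j)$. The bivariate densities $1+\beta_{jk}$ prescribe the covariance form
$$
\Gamma(f,g)=\sum_j\int f_jg_j\,d\nu_j+\sum_{j\ne k}\iint\beta_{jk}(x,y)f_j(x)g_k(y)\,d\nu_j(x)d\nu_k(y).
$$
We write $\Gamma(f)=\Gamma(f,f)$. The next lemma starts from the idea of the conditional linear family, introduced for binary variables by Qaqish \cite{QAQ}: each conditional density is a regression on the past. Such a density may be negative, and the work consists in discarding the paths where this can happen.

\begin{lem}\label{lemseq}
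Let $0<\eta\le1/4$. Assume that $|\beta_{jk}|\le\eta$ and that, for all $k$ and $x$,
\begin{equation}\label{reg}
\Big(\sum_{j<k}\int\beta_{kj}(x,y)g_j(y)\,d\nu_j(y)\Big)^2\le\eta^2\,\Gamma(g),\qquad g\in{\cal H}_{k-1}.
\end{equation}
Then $\Gamma$ is a scalar product, for which the linear form in (\ref{reg}) has a representative $\ell_k(x)\in{\cal H}_{k-1}$. There is a nonnegative measure $Q$, carried by $\{|\ell_k(y_k)|\le1\mbox{ for all }k\}$, whose bivariate densities differ from $1+\beta_{jk}$ by at most $Cn^4e^{-1/\eta}$, with $C$ an absolute constant.
\end{lem}
\begin{pf}
For $g\in{\cal H}_{k-1}$ and $f\in L^2_0(\nu_k)$, (\ref{reg}) gives $\Gamma(g+f)\ge(1-\eta)(\Gamma(g)+\|f\|_2^2)$. By induction, $\Gamma$ is equivalent to the $L^2$ scalar product.

{\it Increments.} For $r<k$, let $M_{k,r}(x)$ be the $\Gamma$-projection of $\ell_k(x)$ on ${\cal H}_r$. Its $\Gamma$-norm is at most $\eta$. The projection of $f\in L^2_0(\nu_r)$ on ${\cal H}_{r-1}$ is $\langle f,\ell_r\rangle=\int f(y)\ell_r(y)\,d\nu_r(y)$, whose $\Gamma$-norm is at most $\eta\|f\|_2$. Therefore
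\begin{equation}\label{incr}
M_{k,r}(x)-M_{k,r-1}(x)=\lambda(y_r)-\langle\lambda,\ell_r\rangle
\end{equation}
for some $\lambda=\lambda_{kr}(x,\cdot)\in L^2_0(\nu_r)$. These increments are orthogonal, with squared norms at least $(1-\eta^2)\|\lambda\|_2^2$. Testing (\ref{incr}) against $L^2_0(\nu_r)$ yields
$$
\lambda(y)=\beta_{kr}(x,y)-\Gamma(M_{k,r-1}(x),\ell_r(y))+\Gamma(\langle\lambda,\ell_r\rangle,\ell_r(y)).
$$
It follows that
\begin{equation}\label{lam}
\sum_{r<k}\|\lambda_{kr}(x,\cdot)\|_2^2\le2\eta^2,\qquad|\lambda_{kr}|\le2\eta .
\end{equation}

{\it Definition of $Q$.} Consider the signed measures $\pi_r=\prod_{k\le r}(1+\ell_k(y_k))\,\nu_k(dy_k)$. Each factor integrates to $1$ in $y_k$. By induction and the definition of $\ell_k$, the bivariate densities of $\pi_r$ are exactly $1+\beta_{jk}$. Put $s_k=\int\ell_k^2\one_{\{|\ell_k|>1\}}d\nu_k$, a function of $y_1,\dots,y_{k-1}$. Call step $k$ bad if $|\ell_k(y_k)|>1$ or $s_k>1/n$. Let $Q_r\ge0$ be the restriction of $\pi_r$ to the paths with no bad step, and $Q=Q_n$.

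{\it Bad steps are rare.} Let $D$ be the increment (\ref{incr}), viewed as a function of $y_r$. If $s_r\le1/n$, then $\int\ell_r^2d\nu_r\le2$, whence $|D|\le5\eta$ and $\int D^2d\nu_r\le3\|\lambda\|_2^2$. Since $\int D(1+\ell_r)d\nu_r=0$, a second order expansion gives
$$
\int_{\{|\ell_r|\le1\}}e^{\pm D/\eta}(1+\ell_r)\,d\nu_r\le1+12/n+C\|\lambda\|_2^2/\eta^2 .
$$
If $y_r$ is held fixed instead of being integrated, a step that is not bad contributes a factor at most $2e^5$. By (\ref{lam}), $\int e^{|\ell_k(x)|/\eta}dQ_{k-1}\le C$ for every $x$, also when one or two coordinates are held fixed. Thus $\int\ell_k(x)^2\one_{\{|\ell_k(x)|>1\}}dQ_{k-1}\le Ce^{-1/\eta}$. By Markov's inequality for $s_k$, the paths whose first bad step is $k$ have $|\pi_k|$-mass at most $Cne^{-1/\eta}$, again with up to two coordinates held fixed.

{\it Continuation after a bad step.} Fix such a path $(y_1,\dots,y_k)$. By (\ref{incr}), $|M_{i,k}(x)|\le3n$ for all $i>k$ and all $x$. Let $\E'$ denote integration against the remaining signed factors. Under $\E'$ the increments (\ref{incr}) have conditional mean zero, so the density of $y_i$ is $1+M_{i,k}(x)$. Let $A<\infty$ be the supremum of $|\E'[M_{i,r}(x)M_{j,r}(y)]|$ over $x$, $y$ and $k\le r<\min(i,j)$. The product of two increments at step $r$ has conditional mean
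$$
\int\lambda\lambda'(1+\ell_r)\,d\nu_r-\langle\lambda,\ell_r\rangle\langle\lambda',\ell_r\rangle .
$$
Summing over $r$ with (\ref{lam}) gives $A\le9n^2+2\eta^2(1+3n+A)$, hence $A\le Cn^2$. For $k<i<j$, the density of $(y_i,y_j)$ under $\E'$ is
$$
\E'\Big[(1+\ell_i(x))\big(1+M_{j,i-1}(y)+\lambda_{ji}(y,x)-\langle\lambda_{ji}(y,\cdot),\ell_i\rangle\big)\Big]=O(n^2).
$$
Splitting $\pi_n-Q$ according to the first bad step gives the result.
\end{pf}

\begin{theo}\label{thgap}
There is an absolute constant $c>0$ with the following property. Let $C_{ij}$, $1\le i<j\le d$, be any bivariate copulas with densities $1+\beta_{ij}$, and let $0<\gamma\le1$. If, for all $f$, $i$, $j$ and $u$,
$$
\Gamma(f)\ge\gamma\sum_k\|f_k\|_2^2,\qquad|\beta_{ij}|\le\frac c{\log d},\qquad
\sum_{k\ne i}\int_0^1\beta_{ik}(u,v)^2dv\le\frac{c^2\gamma}{(\log d)^2},
$$
then the $C_{ij}$ are the margins of a $d$-variate copula. In particular, $\Theta$ is compatible as soon as
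$\lambda_{\min}(R)\ge(\|\Theta\|_{\rm row}\log d)^2/c^2$.
\end{theo}
\begin{pf}
Put $\eta=c/\log d\le1/12$. The operator with kernels $\beta_{ij}$ has squared Hilbert-Schmidt norm at most $d\gamma\eta^2$. If $\gamma<1/(4d)$, we may therefore replace $\gamma$ by $1/2$. So we assume $w=\gamma/2\ge1/(8d)$. The covariance form of $\beta/(1-w)$ is at least $(\gamma/2)\sum\|f_k\|_2^2$. By the Cauchy-Schwarz inequality, Lemma \ref{lemseq} applies to this array with $3\eta$ in place of $\eta$.

The errors in the bivariate densities of $Q$ decompose as $\eps_0+\eps_i(u)+\eps_j(v)+\eps_{ij}(u,v)$, with all nonconstant terms centered in each variable. They are the bivariate margins of the function $\eps=\eps_0+\sum_i\eps_i+\sum_{i<j}\eps_{ij}$ on $I^d$. For $c$ small, $|\eps|\le Cd^{6-1/(3c)}\le w$. Then $(1-w)Q+(w-(1-w)\eps)\,du$ is nonnegative and has the required margins. For the last assertion, take $\beta_{ij}=\theta_{ij}\phi'(u)\phi'(v)$ and $\gamma=\lambda_{\min}(R)\in(0,1]$.
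\end{pf}

\section{Characterization of compatibility}\label{secmain}

When $R$ is singular, the vector $(\phi'(U_i))_i$ must lie exactly in the range of $R$. For the single relation $\sum_i\phi'(U_i)=0$, and with univariate margins only, this is the complete mixability problem of \cite{WW}. Some regularity is needed, and we assume:
\begin{description}
\item[(S)] the law of $\phi'(U)$ dominates a positive multiple of Lebesgue measure near $0$.
\end{description}
This holds whenever $\phi'$ is Lipschitz. Indeed, $\phi'$ takes both signs, and every Borel subset $A$ of its range satisfies $|A|\le\mathrm{Lip}(\phi')\,|\{\phi'\in A\}|$. All the examples of \cite{AG} are covered, except $\min(x,1-x)$.

\subsection{A necessary and sufficient condition}

\begin{theo}\label{thmain}
Under {\bf (S)}, there is $c_\phi>0$ such that, for all $d\ge2$ and all $\Theta$ with $\|\Theta\|_{\rm row}\le c_\phi(\log d)^{-36}$,
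$$
\Theta\mbox{ is compatible}\iff\Id+\omega\Theta\succeq0 .
$$
\end{theo}

In the proof, Lemma \ref{lemseq} produces most of the coordinates, close to the range of $R$. A small random set of coordinates is kept in reserve to cancel the remaining distance. The errors that this causes in the margins are removed by iteration.

\medskip
\begin{pf}
Necessity is (\ref{nec}), so assume $R\succeq0$. In this proof, $\mu$ denotes the law of $\phi'(U)/\sqrt\omega$. It has bounded support, mean $0$ and variance $1$, and $dx\le C\mu$ on an interval $J=[-2x_0,2x_0]$. Constants $C$ depend only on $\mu$. We look for a vector with bivariate densities $1+R_{ij}xy$. We write $e_i$ for the basis vectors of $\R^d$ and $\one_B$ for the projection on the coordinates in $B$.

\medskip\noindent{\bf Step 1: removing small eigenvalues.} Set
$$
t=1/\log d,\quad\sigma=t^{11},\quad\gamma=t^{16},\quad\alpha=t^{18},\quad\delta=t^{36},\quad q=\lceil t^{-2}\rceil .
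$$
It suffices to treat the case where $d$ is large and
\begin{equation}\label{red}
\mathrm{spec}(R)\subset\{0\}\cup[1/2,\infty),\qquad|(R-\Id)e_i|\le\delta\ \mbox{ for all }i .
\end{equation}
Indeed, for bounded $d$, a small $c_\phi$ makes $1+\sum_{i<j}\theta_{ij}\phi'(u_i)\phi'(u_j)$ a density. For large $d$, let $v_k$ be orthonormal eigenvectors for the eigenvalues $\lambda_k\in(0,1/2)$ of $R$. For each $k$, add $d$ new indices, and let $w_k$ equal $d^{-1/2}$ on them and $0$ elsewhere. The matrix
$$
R'=(R\oplus\Id)+\sum_k\sqrt{\lambda_k}\,(v_kw_k^T+w_kv_k^T)
$$
has unit diagonal and size at most $d^3$, and $R$ is a principal submatrix of it. Its eigenvalues on $\mathrm{span}(v_k,w_k)$ are $0$ and $1+\lambda_k$. Since $\lambda_k\le2(1-\lambda_k)^2$, the old rows of $R'-\Id$ have norm at most $2\|\Theta\|_{\rm row}$. The new rows have norm at most $d^{-1/2}$. Thus $R'$ satisfies (\ref{red}) in its own dimension if $c_\phi\le3^{-36}/2$.

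Let $P$ be the orthogonal projection on $\ker R$. Then $|Pe_i|=|P(\Id-R)e_i|\le\delta$. A quantity is called {\it negligible} if it is $O(d^{-A})$ for every $A$, uniformly in all the data but $\mu$. For a univariate or bivariate measure, this refers to the supremum of its density with respect to $\mu$ or $\mu\otimes\mu$.

\medskip\noindent{\bf Step 2: reduction to an approximate problem.} Consider densities
\begin{equation}\label{pab}
p_{ij}(x,y)=1+a_i(x)+a_j(y)+R_{ij}xy+b_{ij}(x,y),
\end{equation}
where the $a_i$ are bounded and centered and $b$ is an array. Let $\bar a$ and $\bar b_i(x)$ be the vectors with $j$th coordinates $\int ya_j(y)d\mu(y)$ and $\int yb_{ij}(x,y)d\mu(y)$, where $b_{ii}=0$. If $X$ has these densities and $PX=0$, then computing $P\,\E X$ and $P\,\E[X|X_i=x]$ gives
\begin{equation}\label{face}
P\bar a=0,\qquad P\bar b_i(x)=-(xa_i(x)-\bar a_i)Pe_i .
\end{equation}
Let $\cal E$ be the vector space of the pairs $(a,b)$ satisfying (\ref{face}), null sets being ignored. For a symmetric family of kernels $b$, let $\|b\|_\op$ be its operator norm on $\bigoplus_iL^2(\mu)$, and
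$$
\|b\|_*=\sup|b_{ij}|+\sup_{i,x}\Big(\sum_j\int b_{ij}(x,y)^2d\mu(y)\Big)^{1/2}.
$$
We equip $\cal E$ with the norm $N(a,b)=\max(d^2\sup|a_i|,\ 4\|b\|_\op,\ \|b\|_*/\sigma)$.

\medskip\noindent{\it Claim. If $w\in\cal E$ and $N(w)\le1$, there is a random vector $X$ with $PX=0$ whose bivariate densities are given by some $w'\in\cal E$ with $N(w-w')\le1/2$.}

\medskip
The claim implies the theorem, by the iteration used for the open mapping theorem. Start from $w_0=0$ and put $w_{n+1}=2(w_n-w'_n)$. Then $\sum_{n\ge0}2^{-n-1}w'_n=0$, so the mixture of the corresponding laws with weights $2^{-n-1}$ has densities $1+R_{ij}xy$. We now fix $w=(a,b)$ and prove the claim. Note that $|P\bar b_i(x)|\le Cd^{-2}$ by (\ref{face}).

\medskip\noindent{\bf Step 3: large eigenvalues and reserved coordinates.} Let $R_0=\min(R,2)$ in the spectral sense, and $R_1=R-R_0$. Then $|(R_0-\Id)e_i|\le\delta$. Also $(R_1)_{ii}\le\delta^2$, because $R_1\preceq(R-\Id)^2$. The array
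$$
\beta_{ij}(x,y)=(R_0)_{ij}\,xy+b_{ij}(x,y),\qquad i\neq j,
$$
satisfies $\|\beta\|_\op\le2$ and $\|\beta\|_*\le C\sigma$. Let $z$ be an ${\cal N}(0,R_1)$ vector, replaced by $0$ if $\max|z_i|>\delta/t$. Then $\E z=0$, $Pz=0$, and $\E zz^T-R_1$ is negligible. The law $\mu_i=(1+a_i(x)+z_ix)\mu$ has mean $m_i=\bar a_i+z_i$, and $Pm=0$.

Independently of $z$, draw independent labels $T_i$, equal to $0$ with probability $1-\alpha$ and to each $k\in\{1,\dots,q\}$ with probability $\alpha/q$. Put $B_k=\{i:T_i=k\}$ and $B=B_1\cup\dots\cup B_q$. Call $T$ good if
\begin{equation}\label{good}
\frac\alpha{2q}P\preceq P\one_{B_k}P\preceq\frac{2\alpha}qP,\qquad1\le k\le q .
\end{equation}
We use the matrix Chernoff inequality (\cite{TROPP}, Theorem 1.1): if independent positive semidefinite $n\times n$ matrices have norm at most $r$ and their sum has mean $p\,\Id$, the spectrum of the sum leaves $[p/2,2p]$ with probability at most $2ne^{-p/(8r)}$. On $\ker R$, with $r=\delta^2$ and $p=\alpha/q$, it shows that $T$ is good except with negligible probability.

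Let $h_k=2^{-k}t$, so that $h_q$ is negligible. Let $g$ be the ${\cal N}(0,t^2)$ density conditioned on $[-x_0,x_0]$. Define $\kappa^\pm_{ik}$ and $\nu_i$ by
\begin{equation}\label{split}
\kappa^\pm_{ik}(x)=\frac{g(x-m_i-h_k)\pm g(x-m_i+h_k)}2,\qquad
\mu_i=(1-\alpha)\nu_i+\frac\alpha q\sum_{k=1}^q\kappa^+_{ik}(x)\,dx .
\end{equation}
The $\kappa^\pm_{ik}$ are supported in $J$ and bounded by $C/t$. Hence $\nu_i$ is a probability measure with mean $m_i$, and $d\nu_i/d\mu=1+O(t^{17})$.

Until Step 6, fix $z$ and a good $T$. Give $Y=(Y_1,\dots,Y_d)$ a signed law with bivariate margins
\begin{equation}\label{bulk}
\nu_i\otimes\nu_j+(1-\gamma)\beta_{ij}\,\mu\otimes\mu .
\end{equation}
One exists: add to $\bigotimes_l\nu_l$ each of these perturbations, multiplied by the other $\nu_l$. We estimate its covariance form $\Gamma$. Identify each $f_i$, up to a constant, with an element of $L^2_0(\mu)$, and let $\|f\|$ be the norm in $\bigoplus_iL^2_0(\mu)$. Put $\bar f_i=\int xf_i\,d\mu$, $f^0_i(x)=(P\bar f)_i\,x$ and $f^1=f-f^0$. The bound on $P\bar b_i$ gives $\|bf^0\|\le Cd^{-3/2}\|f\|$. Hence
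$$
\|f\|^2+\langle\beta f,f\rangle=\Big[\|f\|^2-|\bar f|^2+\bar f^TR_0\bar f+\langle bf^1,f^1\rangle\Big]+o(\gamma)\|f\|^2 .
$$
By (\ref{red}) and $\|b\|_\op\le1/4$, the bracket lies between $\|f^1\|^2/4$ and $9\|f^1\|^2/4$. Since $\Gamma(f)=(1+o(\gamma))\|f\|^2+(1-\gamma)\langle\beta f,f\rangle$, we obtain
\begin{equation}\label{Gam}
\frac\gamma2\|f\|^2\le\Gamma(f)\le3\|f^1\|^2+2\gamma\|f\|^2 .
\end{equation}
Let $V_0=\one_{B^c}(Y-m)$. For $v\in\ker R$, (\ref{good}) gives $|(\Id-P)\one_{B^c}v|^2\le|\one_Bv|^2\le2\alpha|v|^2$. Applying (\ref{Gam}) to linear functions,
\begin{equation}\label{V0}
\Cov(V_0)\preceq4\,\Id,\qquad\Cov(PV_0)\preceq3\gamma P .
\end{equation}

\medskip\noindent{\bf Step 4: cancelling $PV_0$.} Let $W_k=\one_{B_k}(P\one_{B_k}P)^+$, where $+$ denotes the pseudo-inverse. By (\ref{good}), $PW_k=P$, $W_kP=W_k$ and $\|W_k\|^2\le2q/\alpha$. The rows and columns of $W_k$ have norm at most $2q\delta/\alpha\le Ct^{16}$.

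For $k=1,\dots,q$ in turn, put $u_k=-W_kV_{k-1}/h_k$. Adjoin signs $\eps_i=\pm1$, $i\in B_k$, with the signed conditional weights $\prod_{i\in B_k}(1+\eps_iu_{k,i})/2$. Let $\eps^{(k)}$ be the vector of these signs, extended by $0$, and put $V_k=h_k(\eps^{(k)}-u_k)$. Then
\begin{equation}\label{tele}
PV_k=PV_{k-1}+h_kP\eps^{(k)} .
\end{equation}
In this step, $\Et$ and $\Cov$ refer to the resulting signed law of $(Y,\eps)$. Each $u_k$ is a centered affine function of earlier variables, so each sign is uniform. For $k\ge1$, $V_k$ is orthogonal to all functions of $Y,\eps^{(1)},\dots,\eps^{(k-1)}$. Its covariance is diagonal, with entries $h_k^2(1-\Et u_{k,i}^2)$ for $i\in B_k$. Induction from (\ref{V0}) gives
\begin{equation}\label{uk}
0\le\Et u_{k,i}^2\le Ct^{30},\qquad0\preceq\Cov(V_k)\preceq h_k^2\one_{B_k},\qquad\|\Cov(u_k)\|\le Ct^{-6}.
\end{equation}
Indeed, the last norm is at most $6\gamma q/(\alpha h_1^2)$ for $k=1$, and at most $4\|W_k\one_{B_{k-1}}\|^2\le16$ for $k\ge2$. By the same orthogonality, the covariance form of $(Y,\eps)$ is nonnegative.

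We now bound the new bivariate densities. That of $(\eps_i,\eps_j)$ is $1+c_{ij}\eps\eps'$. Inside $B_k$, the $c_{ij}$ are the off-diagonal entries of $\Cov(u_k)$. Between $B_k$ and $B_{k-1}$, they are the entries of $-W_k\Cov(V_{k-1})/(h_kh_{k-1})$. All the others vanish. By (\ref{uk}) and the inequality $|Ae_i|^2\le\|A\|A_{ii}$ for $A\succeq0$,
\begin{equation}\label{cij}
\|(c_{ij})\|\le Ct^{-6},\qquad\Big(\sum_jc_{ij}^2\Big)^{1/2}\le Ct^{12}\le\sigma .
\end{equation}
The density of $(\eps_i,Y_j)$ is $1+\eps\chi_{ij}(y)$, with $\chi_{ij}=0$ unless $i\in B_1$. With $\bar\beta_j$ defined like $\bar b_j$,
$$
(\chi_{ij}(y))_i=-\frac1{h_1}W_1\one_{B^c}v,\qquad
v=(y-m_j)e_j+(1-\gamma)\frac{d\mu}{d\nu_j}(y)\,\bar\beta_j(y).
$$
We have $|Pe_j|\le\delta$, $|\bar\beta_j-\bar b_j|\le C\delta$, $|P\bar b_j|\le Cd^{-2}$ and $|P\one_B\bar b_j|\le\sqrt{2\alpha}\,\sigma$. Thus $|P\one_{B^c}v|\le C\sqrt\alpha\,\sigma$, which gives the first of the bounds
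\begin{equation}\label{chi}
\Big(\sum_i\chi_{ij}(y)^2\Big)^{1/2}\le\frac{C\sigma}{t^2},\qquad
\Big(\sum_j\int\chi_{ij}^2\,d\nu_j\Big)^{1/2}\le Ct^{15},\qquad\|\chi\|\le Ct^{-3}.
\end{equation}
Here $\|\chi\|$ is the operator norm from $\R^B$ to $\bigoplus_jL^2(\nu_j)$. The other two bounds follow from (\ref{Gam}), (\ref{uk}) and the Cauchy-Schwarz inequality, since $\sum_{i,j}s_i\int\chi_{ij}f_j\,d\nu_j=\Gamma(s^Tu_1,f)$ for $s\in\R^B$.

Apply Lemma \ref{lemseq} with $\eta=t^2$ to the at most $2d$ variables $Y,\eps^{(1)},\dots,\eps^{(q)}$, in this order. All the kernels are $O(t^9)$. For $Y_i$, (\ref{reg}) holds with constant $C\sigma/\sqrt\gamma=Ct^3$, by (\ref{Gam}). For $\eps_i$ with $i\in B_k$, the representative is $\ell(\eps)=\eps u_{k,i}$, and (\ref{reg}) holds with constant $Ct^{15}$. We obtain a nonnegative measure $Q$ for $(Y,\eps)$, with the above bivariate densities up to negligible errors, under which all $|u_{k,i}|\le1$. In particular, the coordinates of $V_q$ are at most $2h_q$ in absolute value.

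\medskip\noindent{\bf Step 5: the vector $X$.} The orthogonal projection on $\{v:v=\one_Bv,\ Pv=0\}$ is $\Pi=\one_B-\one_B(P\one_BP)^+\one_B$. For $i\in B$, we have $\sum_j\Pi_{ij}^2=\Pi_{ii}\ge1-2\delta^2/\alpha$. So the matrix $(\Pi_{ij}^2)_{i,j\in B}$ is within $6\delta^2/\alpha$ of the identity, as an operator on $\ell^\infty$. There is therefore a diagonal matrix $D=\Id+O(\delta^2/\alpha)$ such that $S=\Pi D\Pi$ has unit diagonal on $B$. Moreover $\|S\|\le2$, and the rows of $S-\one_B$ have norm $O(\delta/\sqrt\alpha)\le\sigma$.

Take the product of $Q$ with the law of $\xi\sim{\cal N}(0,S)$, discard the event $\{\max_i|t\xi_i|>x_0\}$, and set
$$
X=m+V_0+\sum_{k=1}^qh_k\eps^{(k)}-V_q+t\xi .
$$
By (\ref{tele}), $PX=0$. For $i\notin B$, $X_i=Y_i$. For $i\in B_k$, $X_i=m_i+h_k\eps_i+t\xi_i-V_{q,i}$ lies in $J$.

Two effects on the univariate and bivariate laws of $X$ are negligible. The first is that of the discarded event. The density of $(t\xi_i,t\xi_j)$ is negligible outside $[-x_0/2,x_0/2]^2$. Given a value inside this square, every other $t\xi_l$ has mean $o(1)$ and variance at most $t^2$, so that the event has negligible conditional probability. The same holds for a single coordinate. The second effect is that of the shift $V_q$. Indeed, $\xi$ is independent of $(Y,\eps)$, and the univariate and bivariate densities of $t\xi$ on $B$ are $Ct^{-3}$-Lipschitz.

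The standard bivariate normal density with correlation $|s|\le1/2$ is the independent one multiplied by $1+sxy$, up to a uniform error $O(s^2)$. Hence, up to negligible terms, the law of $(X_i,X_j)$ is:
\begin{itemize}
\item the measure (\ref{bulk}), if $i,j\notin B$;
\item $[\kappa^+_{ik}(x)+\kappa^-_{ik}(x)\chi_{ij}(y)]\,dx\,\nu_j(dy)$, if $i\in B_k$ and $j\notin B$;
\item if $i\in B_k$ and $j\in B_l$, the measure on $J^2$ with Lebesgue density
$$
\kappa^+_{ik}(x)\kappa^+_{jl}(y)+c_{ij}\kappa^-_{ik}(x)\kappa^-_{jl}(y)+S_{ij}\tilde\kappa_{ik}(x)\tilde\kappa_{jl}(y)+O\big(t^{-2}(c_{ij}^2+S_{ij}^2)\big),
$$
where $\tilde\kappa_{ik}=O(1/t)$ is defined like $\kappa^+_{ik}$ from the function $xg(x)/t$.
\end{itemize}
Similarly, the law of $X_i$ is $\nu_i$ or $\kappa^+_{ik}\,dx$, up to a negligible term.

Let $\Delta^{z,T}_{ij}$ be $0$ in the first case. In the other two, let it be the density with respect to $\mu\otimes\mu$ of all the terms but the first. From (\ref{cij}), (\ref{chi}) and the bounds on $S$, with Schur's test for the remainder term,
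\begin{equation}\label{Del}
\|\Delta^{z,T}\|_\op\le Ct^{-8},\qquad\|\Delta^{z,T}\|_*\le Ct^{-3}\sigma .
\end{equation}

\medskip\noindent{\bf Step 6: averaging.} The construction is measurable in $z$. Average it over $z$ and the good $T$, and normalize the total mass, which differs negligibly from $1$. This defines a random vector $X$ with $PX=0$, hence an element $w'=(a',b')$ of $\cal E$. By (\ref{split}) and $\E z=0$, $a'-a$ is negligible.

Put $\Delta^{z,T}=0$ when $T$ is not good, and $\Delta=\E\Delta^{z,T}$. As the labels are independent, the product terms of Step 5 average over $T$ to $\mu_i\otimes\mu_j$, up to a negligible error. Averaging over $z$ then restores $(R_1)_{ij}xy$. So the density of $(X_i,X_j)$ differs from (\ref{pab}) by
\begin{equation}\label{err}
a_i(x)a_j(y)+\big((1-\alpha)^2(1-\gamma)-1\big)\beta_{ij}(x,y)+\Delta_{ij}(x,y)+\mbox{negligible}.
\end{equation}
The key point is that $\Delta^{z,T}_{ij}$ vanishes unless $i$ or $j$ belongs to $B$. Since $\E\|\one_Bf\|^2=\alpha\|f\|^2$ for $f\in\bigoplus_iL^2(\mu)$, (\ref{Del}) gives
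$$
|\langle\Delta f,f\rangle|\le Ct^{-8}\|f\|\,\E\|\one_Bf\|\le Ct^{-8}\sqrt\alpha\,\|f\|^2=Ct\|f\|^2 .
$$
Likewise $\Delta_{ij}^2\le2\alpha\,\E(\Delta^{z,T}_{ij})^2$ pointwise, so that $\|\Delta\|_*\le C\sqrt\alpha\,t^{-3}\sigma=Ct^6\sigma$. Thus (\ref{err}) has norms $\|\cdot\|_\op=o(1)$ and $\|\cdot\|_*=o(\sigma)$. Finally, $b'-b$ is obtained by centering (\ref{err}) in each variable, which multiplies these norms by at most $4$. Therefore $N(w'-w)=o(1)$, and the claim holds for large $d$.
\end{pf}

\subsection{Sharpness of the assumptions}

For large $d$, Theorem \ref{thmain} applies whenever all $|\theta_{ij}|\le d^{-1/2}(\log d)^{-37}$. The next result shows that the power of $d$ cannot be improved and that {\bf (S)} cannot be dropped. Its first part uses the rank decomposition argument of \cite{WWW}.

\begin{prop}\label{sharp}\hfill
\begin{description}
\item[(i)] For every $\phi$ and all large $d$, there is an incompatible $\Theta$ with $R\succeq0$ and all $|\theta_{ij}|\le d^{-1/2}(\log d)^2$. In particular $\|\Theta\|_{\rm row}\le(\log d)^2$.
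\item[(ii)] If $\phi(x)=\min(x,1-x)$, $d$ is odd and all $\theta_{ij}=-1/(d-1)$, then $R\succeq0$ but $\Theta$ is not compatible.
\end{description}
\end{prop}
\begin{pf}
{\bf (i)} Let $n=\lfloor d/(\log d)^2\rfloor$ and $L=\omega^{-1/2}$. Draw $v_1,\dots,v_d$ independently and uniformly on the unit sphere of $\R^n$. Since $|v_i^Tv_j|>s$ has probability at most $2e^{-ns^2/2}$, the numbers $\theta_{ij}=v_i^Tv_j/\omega$ satisfy the stated bound with probability tending to $1$. The sphere has an $n^{-1/2}$-net with at most $(3\sqrt n)^n=e^{o(d)}$ points. For a unit vector $w$, the probability that $v_i^Tw>(L+1)/\sqrt n$ has a positive limit. By a union bound, with probability tending to $1$, every unit vector $w$ satisfies $v_i^Tw>L/\sqrt n$ for some $i$.

Fix vectors with both properties. Then $R$ is their Gram matrix. If $\Theta$ were compatible, the variables $\phi'(U_i)/\sqrt\omega\in[-L,L]$ would have covariance $R$. They would thus be of the form $v_i^TZ$ with $\E ZZ^T=\Id$. On the event $|Z|^2\ge n$, which has positive probability, one of them would exceed $L$.

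{\bf (ii)} Here $\omega=1$ and $\phi'=\pm1$. Compatibility would force a sum of an odd number of signs to vanish.
\end{pf}

\section{Range of dependence}\label{secrange}

Let $\theta_d(\phi)$ be the supremum of the $\theta$ such that every $d\times d$ matrix $\Theta$ with entries in $[-\theta,\theta]$ is compatible. Theorem 1 of \cite{AG} amounts to $\theta_2(\phi)=\|\phi'\|_\infty^{-2}$. In high dimension, the $L^2$ norm takes the place of the uniform norm.

\begin{coro}\label{cor}\hfill
\begin{description}
\item[(i)] For every $\phi$, $\displaystyle\theta_d(\phi)=\frac{1-O((\log d)^2/d)}{(d-1)\omega}$ as $d\to\infty$.
\item[(ii)] Under {\bf (S)}, for all large $d$, $\displaystyle\theta_d(\phi)=\frac1{(d-1)\omega}$ and the supremum is attained.
\end{description}
\end{coro}
\begin{pf}
The upper bound is (\ref{nec}) with equal negative entries. If all $|\theta_{ij}|\le(1-\gamma)/((d-1)\omega)$, then $\lambda_{\min}(R)\ge\gamma$ by diagonal dominance, and $\|\Theta\|_{\rm row}\le1/(\omega\sqrt{d-1})$. Apply Theorem \ref{thgap} with $\gamma=(\log d)^2/(c^2\omega^2(d-1))$ for {\bf (i)}, and Theorem \ref{thmain} with $\gamma=0$ for {\bf (ii)}.
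\end{pf}

Thus, among the multiples of a given function satisfying {\bf (S)}, the necessary conditions of Theorem \ref{thall}{\bf (i)} are also sufficient for all large $d$.

Let us compare with the multivariate Sarmanov copulas. Let $[-l,h]$ be the smallest interval carrying $\phi'(U)$. A density that is affine in each $x_i=\phi'(u_i)$ is nonnegative on $\{-l,h\}^d$. It therefore remains a density, with the same bivariate densities, when $\mu$ is replaced by the centered law on $\{-l,h\}$. This law has variance $lh$, so that $\Id+lh\,\Theta\succeq0$. These copulas thus cannot reach a common parameter below $-1/((d-1)lh)$. Table \ref{tab} compares the two bounds on examples from \cite{AG}. Spearman's Rho and Kendall's Tau are linear in $\theta$ (\cite{AG}, Proposition 1), so they are multiplied by the same factors.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$\phi(x)$ & Sarmanov bound $1/(lh)$ & exact value $1/\omega$\\
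\hline
$x(1-x)$ & $1$ & $3$\\
$x(1-x)(1-2x)$ & $2$ & $5$\\
$\sin(\pi x)/\pi$ & $1$ & $2$\\
\hline
\end{tabular}
\end{center}
\caption{Largest common range of the $|\theta_{ij}|$, multiplied by $d-1$, for large $d$.}\label{tab}
\end{table}

For FGM margins, the common Spearman's Rho reaches $-1/(d-1)$, which is the least possible value for any $d$-variate copula. With equal parameters and even $d$, there is an explicit construction, and $d$ need not be large.

\begin{ex}
Let $\phi(x)=x(1-x)$ and let $d\ge4$ be even. The matrix with all $\theta_{ij}=\theta$ is compatible if and only if $-3/(d-1)\le\theta\le1$.
\end{ex}
\begin{pf}
Necessity follows from (\ref{nec}) and the bivariate case. The value $\theta=1$ is reached by the density $\frac12\prod_i(1+x_i)+\frac12\prod_i(1-x_i)$, so by convexity it suffices to reach the lower bound. For $d=4$, let $(a,b,c)$ have a density proportional to $|a|+|b|+|c|$ on $\{|a|+|b|+|c|\le1\}$, and set
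$$
X=(a+b+c,\ a-b-c,\ -a+b-c,\ -a-b+c).
$$
This vector has sum zero. It is exchangeable because $|a|+|b|+|c|=\max|X_i|$. Integrating out $b-c$ shows that $(X_1,X_2)$ has a density proportional to $1-a^2+(b+c)^2=1-X_1X_2$ on $[-1,1]^2$.

To pass from $d$ to $d+2$, we use the classical gluing construction (see \cite{DKQ}). Take solutions $X$ and $X'$ in dimensions $d$ and $4$, conditionally independent given $X_d=-X'_1$, and delete these two coordinates. The sum is still zero, and the new pairs have FGM densities. A uniform random permutation makes all the parameters equal, and the zero sum forces their value to be $-3/(d+1)$.
\end{pf}

\section{Conclusion and further work}

In dimension $d$, the boundary and Lipschitz conditions of \cite{AG} are joined by a condition on $\int\phi'^2$. For smooth generators and weak pairwise dependence, compatibility is decided by the sign of a single eigenvalue. Our theorems are existence results: the copulas have no closed form in general, the constants $10^{-6}$ and $36$ have not been optimized, and the dimension from which Corollary \ref{cor}{\bf (ii)} is proved is very large. We have not determined whether the logarithmic factor in Theorem \ref{thmain} can be removed, nor whether $\theta_d=\min(1,3/(d-1))$ for the FGM generator in every dimension. Another natural step is to extend Theorem \ref{thmain} to the matrix families of \cite{AGM}, to which Theorem \ref{thgap} already applies.

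\end{document}
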